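# Exact Learning when Irrelevant Variables Abound: A Proof without Tail Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Guijarro, Lavín and Raghavan. Non-adaptive membership queries suffice to learn any Boolean function of $O(\log n)$ relevant variables, and to find a smallest decision tree for it, in polynomial time. Polynomially many equivalence queries do not suffice if the hypotheses are polynomial-size decision trees or belong to one of several related classes.

The main simplification is in the negative half. We place the relevant variables of each target on the graph of a low-degree polynomial. There are superpolynomially many such targets, and an injection shows that a tree of size $s$ has a counterexample that eliminates at most $s$ of them.

## 1 Introduction

Membership queries and equivalence queries are the two basic tools of an exact learner, and it is natural to ask what each can do alone. For equivalence queries, the usual obstruction is Angluin's *approximate fingerprint* property [2]: every small hypothesis has a counterexample that eliminates only a negligible fraction of the possible targets.

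Functions with few relevant variables separate the two kinds of query. Damaschke [4] showed that functions of $O(\log n)$ out of $n$ variables are learnable in polynomial time from non-adaptive membership queries. Guijarro, Lavín and Raghavan [5] reproved this using the universal sets of Naor and Naor [8], and showed that the learner can output a minimum-size decision tree. Bshouty and Costa [3] later reduced the number of queries. On the other side, it is shown in [5] (see also the earlier report [7]) that equivalence queries cannot learn these functions when the hypotheses are decision trees or belong to one of four related classes. Hellerstein et al. [6] proved related lower bounds for DNF formulas.

The lower bounds in [2, 5, 6] take *all* functions of a certain shape as targets, and then estimate the fraction that a counterexample eliminates. In [5] the targets are all majorities of $\log n$ variables. The fraction is then a hypergeometric tail, which is bounded by a chain of binomial inequalities.

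We keep the counterexample of [5], but use only a family of majorities in which any winning set of variables identifies the target. An injection then replaces the tail estimate, and one lemma handles all five hypothesis classes. The family comes from Reed–Solomon codes, as in the designs of Nisan and Wigderson [9]. We know of no earlier use of it for this theorem.

Our changes to the positive half are smaller, and we claim no new algorithm there. In place of the appeal to [8], we use the powering construction of Alon, Goldreich, Håstad and Peralta [1]. We check its universality in a few lines by linear independence, without small-bias spaces or Fourier analysis; this shortcut may well be folklore. The query set is larger than those in [3, 4, 5], but it is polynomial, as the theorem requires. For minimization we use the dynamic program of [5] with one of its cases removed. Such dynamic programs already appear in work on decision tables [10].

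Beyond linear algebra and the existence of fields of order $2^m$, both halves use just one algebraic fact: a nonzero polynomial of degree $d$ has at most $d$ roots.

Section 2 fixes the definitions. Section 3 proves the positive half of the theorem, and Section 4 the negative half.

## 2 Preliminaries

Functions are Boolean functions of $x_1,\dots,x_n$, and logarithms are to base 2. A variable is *relevant* to $f$ if flipping it changes the value of $f$ on some assignment. A *subcube* is the set of all assignments extending a given partial assignment. A subcube that fixes $d$ variables has $2^{n-d}$ elements.

A learner must identify a hidden target $f$. A *membership query* on an assignment $\alpha$ returns $f(\alpha)$. Such queries are *non-adaptive* if all of them are chosen before any answer is seen. An *equivalence query* on a hypothesis $h$ returns YES if $h\equiv f$. Otherwise it returns an assignment, chosen by the teacher, on which $h$ and $f$ differ.

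The hypothesis classes are those of [5].

1. *Decision trees.* Each internal node tests a variable, and each leaf carries 0 or 1. Size is the number of nodes.
2. *CDNF formulas.* These are pairs consisting of a DNF formula and an equivalent CNF formula. Size is the largest of $n$, the number of terms and the number of clauses.
3. *Self-dual DNF formulas and self-dual CNF formulas.* These satisfy $h(\bar\alpha)\ne h(\alpha)$ for all $\alpha$, where $\bar\alpha$ is $\alpha$ with every bit flipped. Size is the number of terms or clauses.
4. *$\log n$-DNF $\cap$ $\log n$-CNF.* These are the CDNF formulas with at most $\log n$ literals in each term and clause.
5. *$\log n$-depth branching programs.* These are evaluated like decision trees, but the underlying graph is a rooted acyclic graph with two leaves and no path longer than $\log n$. Size is the number of nodes.

## 3 Learning with Non-Adaptive Membership Queries

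**Theorem 1** *Given $n,r\ge 1$, one can construct a set $X$ of assignments with the following property. For every $f$ with at most $r$ relevant variables, those variables and the truth-table of $f$ over them can be computed from the values of $f$ on $X$. Both computations take time polynomial in $n$ and $2^r$.*

**Proof:** Let $K$ be the field of order $2^m$, where $m=r+\lceil\log n\rceil$. Exhaustive search for an irreducible polynomial constructs $K$ in time polynomial in $2^m$. Let

$$B=\{(L(a),L(a^2),\dots,L(a^n)) \;:\; a\in K,\ \ L:K\to \mathrm{GF}(2)\text{ linear over }\mathrm{GF}(2)\}.$$

As in [5], let $X$ consist of $B$ and all assignments obtained from a member of $B$ by flipping one bit. Then $|X|\le(n+1)|K|^2=O(n^34^r)$.

Let $I$ be the set of indices of the relevant variables of $f$. There are fewer than $2^r$ polynomials $\sum_{i\in J}z^i$ with $\emptyset\ne J\subseteq I$, and each has at most $n$ roots. Since $|K|\ge n2^r$, some $a\in K$ is a root of none of them. This says that the powers $a^i$, $i\in I$, are linearly independent over $\mathrm{GF}(2)$, so $L$ can take any prescribed values on them. Hence every setting of the relevant variables occurs in $B$.

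It follows that $x_i$ is relevant exactly when flipping it changes $f$ on some member of $B$. The values on $X$ therefore reveal $I$, and the values on $B$ then supply every row of the truth-table. ■

**Theorem 2** *From the truth-table of a function $f$ over a set $V$ of $r$ variables, a minimum-size decision tree for $f$ can be computed in time polynomial in $2^r$. It is minimum even among trees that may test variables outside $V$.*

**Proof:** For a partial assignment $\rho$ to $V$, let $f_\rho$ be the corresponding restriction of $f$. We compute trees $D(\rho)$ in order of increasing number of unassigned variables. If $f_\rho$ is constant, $D(\rho)$ is a leaf with that value. Otherwise, for each unassigned $x\in V$, form the tree with root $x$ and subtrees $D(\rho,x{=}0)$ and $D(\rho,x{=}1)$, and let $D(\rho)$ be a smallest of these. There are $3^r$ partial assignments, and each takes time polynomial in $2^r$.

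By induction, $D(\rho)$ computes $f_\rho$. For minimality, suppose $f_\rho$ is not constant, and let $x$ be the root variable of a minimum tree for it. Then $x$ is relevant to $f_\rho$, since otherwise fixing $x$ would give a smaller tree. So $x$ is an unassigned variable of $V$. Fixing $x=b$ in the subtree on branch $b$ gives a tree for $f_{\rho,x=b}$, so by induction that subtree is at least as large as $D(\rho,x{=}b)$. Thus the candidate with root $x$ has minimum size. The empty $\rho$ gives the required tree. ■

For $r=O(\log n)$, Theorems 1 and 2 give a non-adaptive learner that outputs a minimum-size decision tree in time polynomial in $n$.

## 4 Learning with Equivalence Queries

### 4.1 Approximate Fingerprints

If the teacher answers a hypothesis $h$ with an assignment $\alpha$, the targets $f$ with $f(\alpha)=h(\alpha)$ are *eliminated*. For every other target, $\alpha$ is a valid counterexample.

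Let $T_n$ be a set of functions of $n$ variables, for each large $n$. A class $\mathcal R$ has *approximate fingerprints*, with targets $T_n$, if the following hold.

- The members of $T_n$ have representations in $\mathcal R$ whose size is bounded by a fixed polynomial in $n$.
- For every positive polynomial $p$ there are infinitely many $n$ such that $|T_n|\ge2$ and every $h\in\mathcal R$ of size at most $p(n)$ has an answer eliminating fewer than $|T_n|/p(n)$ targets.

We include Angluin's argument to keep the proof self-contained.

**Theorem 3** [2] *If $\mathcal R$ has approximate fingerprints with targets $T_n$, then no algorithm identifies all these targets with polynomially many polynomial-size equivalence queries from $\mathcal R$.*

**Proof:** Suppose one does. Choose $p$ so that it makes at most $p(n)/2$ queries, each of size at most $p(n)$. Take $n$ and the answers as in the definition. After at most $p(n)/2$ answers, more than half of $T_n$ remains, hence at least two targets. The algorithm must stop by then, and its output cannot be correct for both. ■

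### 4.2 The Negative Results

Let $n\ge4$ and $t=\lfloor(\log n)/2\rfloor$. Let $F$ be the field of order $2^t$, and fix $U\subseteq F$ with $|U|=2t-1$. Since $|U\times F|\le 4^t\le n$, we can give distinct variables the names $x_{u,v}$, for $(u,v)\in U\times F$. For each polynomial $P$ over $F$ of degree less than $t$, put

$$V_P=\{x_{u,P(u)}:u\in U\},\qquad f_P=\text{the majority of the variables in }V_P .$$

Two polynomials of degree less than $t$ that agree at $t$ points are equal. Therefore **any $t$ variables of $V_P$ determine $P$.**

Let $T_n$ be the set of all the $f_P$. The relevant variables of $f_P$ are exactly those in $V_P$. So each target has fewer than $\log n$ relevant variables, and distinct polynomials give distinct targets. Hence $|T_n|=2^{t^2}$, which eventually exceeds every polynomial in $n$.

**Lemma 4** *If $h$ is constant on a subcube with at least $2^n/s$ elements, then some answer to $h$ eliminates at most $s$ members of $T_n$.*

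**Proof:** Let $S$ be the set of variables fixed by the subcube, so that $2^{|S|}\le s$, and let $b$ be the value of $h$ there. Answer with the assignment $\alpha$ in the subcube that gives every variable outside $S$ the value $1-b$.

If $f_P$ is eliminated, then $f_P(\alpha)=b$. So at least $t$ variables of $V_P$ have value $b$, and they all lie in $S$. Thus $V_P\cap S$ determines $P$. The map $f_P\mapsto V_P\cap S$ is therefore an injection from the eliminated targets into the subsets of $S$, of which there are at most $s$. ■

**Theorem 5** *Decision trees have approximate fingerprints with targets $T_n$.*

**Proof:** The complete tree on $V_P$ computes $f_P$ with $4^t-1<n$ nodes.

Let $h$ be a tree of size at most $p(n)$. Some leaf is reached by at least $2^n/p(n)$ assignments, and these form a subcube on which $h$ is constant. By Lemma 4, some answer eliminates at most $p(n)$ targets. For all large $n$, this is fewer than $|T_n|/p(n)$. ■

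The same lemma covers the other classes.

**Corollary 6** *With the same targets, each of the following has approximate fingerprints: CDNF formulas, self-dual DNF formulas, self-dual CNF formulas, $\log n$-DNF $\cap$ $\log n$-CNF, and $\log n$-depth branching programs.*

**Proof:** The function $f_P$ is the OR of all ANDs of $t$ variables of $V_P$, and also the AND of all ORs of $t$ such variables. Each formula has fewer than $n$ terms or clauses, all of length $t\le\log n$. Both are self-dual because $|V_P|$ is odd. Merging equally labelled leaves of the complete tree gives a branching program of depth less than $\log n$. So every target has size at most $n$ in every class.

For a hypothesis $h$ of size $s$, the set $\{0,1\}^n$ is covered by at most $\max(2s,n)$ subcubes on each of which $h$ is constant:

- For a CDNF formula, with or without the length restriction, take the subcubes that satisfy a term or falsify a clause.
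- For a self-dual formula, take the subcubes that satisfy a term (or falsify a clause), together with their images under $\alpha\mapsto\bar\alpha$.
- For a branching program, take the nonempty subcubes defined by its at most $n$ root-to-leaf paths.

Apply Lemma 4 to the largest subcube of the cover. If $s\le p(n)$, at most $\max(2p(n),n)$ targets are eliminated, which is fewer than $|T_n|/p(n)$ for all large $n$. ■

By Theorem 3, functions with at most $\log n$ relevant variables cannot be learned with polynomially many polynomial-size equivalence queries from any of these classes. The hypotheses may depend on all $n$ variables, so the classes themselves are not learnable in this way either. The targets are monotone and the formulas given for them have no negations, so the same holds for the monotone version of each class.

Finally, thinning out the targets need not weaken the quantitative bound. Lemma 4 holds, with the same proof, for any field with $2t-1\le|F|\le n/(2t-1)$. Taking the largest power of 2 in this range gives $|T_n|=|F|^t\ge(n/(2\log n))^t$. A learner with polynomial-size hypotheses therefore needs $n^{(1/2-o(1))\log n}$ queries, which is also the bound that the estimate in [5] yields.
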